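# Runaway Initializations: Multi-Step MAML with an Infinite Personalization Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the solution of multi-step Model-Agnostic Meta-Learning (MAML) goes as the number $u$ of local stochastic gradient steps grows. On strongly convex losses these steps forget every fixed starting point, so one expects the shared initialization to become irrelevant. We show that it does not. For $\ell_2$-regularized Lipschitz convex losses, an exponential change of scale turns the MAML objective into a nontrivial infinite-budget problem. For generic heterogeneous agents and every sufficiently large fixed batch size, the MAML solution escapes to infinity at the exact rate $(1-\alpha\mu)^{-u}$. It also keeps a non-vanishing advantage over starting each agent at its own minimizer. The largest factor by which it can reduce the excess loss is $\Theta(\kappa/\ln\kappa)$, where $\kappa$ is the condition number. For additive noise we find the leading constant.

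## 1. Introduction

In personalized optimization, $n$ agents with data distributions $p_i$ and losses $f_i(z)=\mathbb E_{\xi\sim p_i}\ell(z,\xi)$ agree on one point, which each of them then fine-tunes. The PARS-Push paper (Anonymous, n.d.), following Finn et al. (2017) and Fallah et al. (2021), selects this point as

$$z^{*(u)}\in\arg\min_{z\in\mathbb R^d}F^{(u)}(z):=\frac1n\sum_{i=1}^nF_i^{(u)}(z),\tag{1}$$

where $F_i^{(u)}(z)$ is the expected loss of agent $i$ after $u$ steps of stochastic gradient descent (SGD) from $z$, with stepsize $\alpha$ and batch size $b$. That paper remarks that an unlimited budget makes cooperation unnecessary. For strongly convex losses, $F^{(u)}$ does converge pointwise to a constant. But what happens to its minimizer and its minimum?

Existing analyses do not answer this question. Finn et al. (2019) proved strong convexity of the one-step objective. The PARS-Push paper gives a multi-step version, with a stepsize that shrinks as $u$ grows. Ji et al. (2022) study convergence to stationary points. The MAML solution itself has been computed for one-step linear regression (Gao & Sener, 2020; Collins et al., 2020) and for quadratics with exact inner gradients (Charles & Konečný, 2020). In these cases it is a matrix-weighted average of the task minimizers.

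Constant-stepsize SGD from a fixed start is well understood. Dieuleveut et al. (2020) describe its stationary law and bias, and Ding et al. (2019) bound its error from below. In the Markovian Mpemba effect, a more distant start can relax faster to the same equilibrium (Lu & Raz, 2017). In (1), the start is instead optimized for the horizon, and the process need not be near equilibrium when it stops. To our knowledge, this limit has not been studied. Our contributions are the following:

- We construct the limit of Problem (1) as $u\to\infty$, with an exponential error bound. The limit is unchanged when the agents' losses are translated independently.
- We prove that, generically and for large fixed batches, $z^{*(u)}$ diverges at an exact exponential rate and $\lim_u\min_zF^{(u)}(z)<\min_z\lim_uF^{(u)}(z)$.
- We determine the largest possible gain up to a factor $1-\alpha L/b$, and asymptotically exactly for additive noise. The underlying SGD lower bound improves on the one implied by Ding et al. (2019) by a factor of order $\ln\kappa$.

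Section 2 fixes the setting and Section 3 constructs the limit. Section 4 states the main results, Section 5 solves a regression example, and Section 6 concludes.

## 2. Problem Setup

**Personalization:** A batch $\mathcal D$ of agent $i$ consists of $b$ independent samples from $p_i$, and $\tilde f_i(\cdot,\mathcal D)$ is the average loss on it. One local step is
$$\Psi_i(z,\mathcal D)=z-\alpha\nabla\tilde f_i(z,\mathcal D).$$
Different steps use independent batches. As in (1), $\alpha$ and $b$ do not vary with the step, and we hold them fixed as $u\to\infty$.

**Loss Model:** A strongly convex function on $\mathbb R^d$ cannot have a bounded gradient. We therefore impose the gradient bound of the PARS-Push paper on the unregularized part of the loss.

**Assumption 1.** *We have $\ell(z,\xi)=h(z,\xi)+\frac\mu2\|z\|^2$, where $\mu>0$, $h(\cdot,\xi)$ is convex and $C^6$, and $h(0,\xi)$ is integrable. Moreover:*

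*(i) $\|\nabla h(z,\xi)\|\le G$ for some $G>0$;*

*(ii) $\ell(\cdot,\xi)$ is $L$-smooth and $0<\alpha<1/L$;*

*(iii) the derivatives of $h$ of orders $3$ to $6$ are bounded uniformly in $(z,\xi)$.*

Regularized logistic regression with bounded features is an example. We write
$$q=1-\alpha\mu,\qquad R=G/\mu,\qquad\kappa=L/\mu .$$
Let $z_i^*$ minimize $f_i$, and put $f_i^*=f_i(z_i^*)$ and $f^*=\frac1n\sum_if_i^*$. Note that $\|z_i^*\|\le R$.

## 3. The Infinite-Budget Problem

**Dynamics from Infinity:** Far from the origin, a local step is essentially multiplication by $q$. This suggests starting at $q^{-u}y$ at time $-u$ and observing the result at time $0$. Fix an agent $i$ and independent batches $(\mathcal D_k)_{k\in\mathbb Z}$.

**Lemma 1.** *Under Assumption 1, for each $y\in\mathbb R^d$ there is a unique sequence $(W_k(y))_{k\in\mathbb Z}$ such that $W_{k+1}=\Psi_i(W_k,\mathcal D_k)$ and $W_k-q^ky$ is bounded. Each $W_k$ depends only on earlier batches. Moreover:*

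*(a) $\|W_k(y)-q^ky\|\le R$ and $\|W_k(y)-W_k(y')\|\le q^k\|y-y'\|$;*

*(b) $W_k(y)$ has the law of $W_0(q^ky)$;*

*(c) SGD started from $q^{-u}y$ at time $-u$ is, at time $0$, within $R$ of $y$ and within $Rq^u$ of $W_0(y)$.*

For $y=0$, this is the backward-iteration construction of the stationary chain (Diaconis & Freedman, 1999). Other values of $y$ give trajectories that arrive from infinity. Define
$$\Phi_i(y)=\mathbb Ef_i(W_0(y)),\qquad\Phi=\frac1n\sum_{i=1}^n\Phi_i,\qquad\Delta=\Phi(0)-\min\Phi .\tag{2}$$

**Proposition 1 (Limit).** *Let Assumption 1 hold.*

*(a) On the ball $\|y\|\le5R$, $\Phi_i$ is $7G$-Lipschitz and $|F_i^{(u)}(q^{-u}y)-\Phi_i(y)|\le7GRq^u$.*

*(b) Both $F^{(u)}$ and $\Phi$ attain their minima, which differ by at most $7GRq^u$. Every solution of (1) satisfies*
$$\frac{\Delta}{7G}\,q^{-u}-2R\le\|z^{*(u)}\|\le5Rq^{-u}.$$

*(c) Replacing the loss of agent $i$ by a translate $\ell(z-t_i,\xi)$ does not change $\Phi_i$.*

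By (a), $\Phi(0)$ is the limiting loss whenever the agents start at points of norm $o(q^{-u})$. This includes starting each agent at its own exact minimizer. Thus $\Delta$ is the value of the learned initialization at infinite budget. By (c), this value has nothing to do with how close the task minimizers are to each other.

## 4. Main Results

We show that $\Delta$ is typically positive, and then find how large it can be. Proofs are in Appendices A–C.

◇ **Generic Escape:** Let $A_i=\nabla^2f_i(z_i^*)$, and let $a$ be the smallest of the $nd$ eigenvalues of $A_1,\dots,A_n$. Label the agents so that $A_1v=av$ for a unit vector $v$. Let $\Gamma(z)$ be the covariance of $\nabla\ell(z,\xi)$ under $p_1$, and set
$$B=I-\alpha A_1,\qquad\lambda=1-\alpha a,\qquad T=\partial_v\nabla^2f_1(z_1^*).$$
Since $\|B\|^2=\lambda^2<\lambda<1$, there are unique matrices $\Sigma$ and $S$ with
$$\begin{aligned}\Sigma&=B\Sigma B+\alpha^2\Gamma(z_1^*),\\ \lambda S&=BSB+\alpha^2\partial_v\Gamma(z_1^*)-\alpha(T\Sigma B+B\Sigma T).\end{aligned}\tag{3}$$
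To leading order, $\Sigma/b$ is the stationary covariance of SGD. The matrix $S$ measures how it changes along a trajectory that approaches from direction $v$. Put $c=\frac12\operatorname{tr}(A_1S)$.

**Assumption 2.** *The eigenvalue $a$ occurs only once among the $nd$ eigenvalues, and $c\ne0$.*

**Lemma 2 (Genericity).** *Within Assumption 1, Assumption 2 is stable under perturbations of the loss whose first three derivatives are uniformly small. Every instance satisfies it after an arbitrarily small such perturbation, which may depend on the agent and on an independent random sign appended to each sample.*

For a concrete case, take $d=1$, $n\ge2$ and $h(z,\xi)=\ln(1+e^z)-\xi z$, with nondegenerate Bernoulli labels. Suppose one agent has strictly the most imbalanced labels. That agent has the smallest curvature, $\Gamma$ is constant, and $c=-T\Sigma\neq0$. So Assumption 2 holds.

**Theorem 1 (Generic Escape).** *Under Assumptions 1 and 2,*
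$$\liminf_{b\to\infty}b^2\Delta\ge\frac{c^2}{2na}.$$
*Consequently, for every sufficiently large fixed $b$,*
$$\|z^{*(u)}\|=\Theta\big((1-\alpha\mu)^{-u}\big),\qquad\lim_{u\to\infty}F^{(u)}(z^{*(u)})<\lim_{u\to\infty}\frac1n\sum_{i=1}^nF_i^{(u)}(z_i^*).$$
*If also $q^2<1-\alpha L$, then $\Delta=\Theta(b^{-2})$.*

No similarity between agents is assumed. Leaving a displacement $\delta$ in the slowest mode costs $a\delta^2/2$, but changes the loss due to noise by $c\delta/b$. A nonzero $\delta$ is therefore optimal, and only an exponentially distant start preserves it for $u$ steps.

**Corollary 1.** *Let Assumption 1 hold. If $\Delta>0$ and $\nabla^2f_i\succ\mu I$ everywhere for all $i$, then $F^{(u)}$ is non-convex for all large $u$.*

Examples of non-convex one-step objectives with strongly convex tasks are known (Xu et al., 2020). Corollary 1 shows that convexity is typically lost at large budgets.

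◇ **The Largest Possible Gain:** Fix $\rho=\alpha L\in(0,1)$ and $b\ge1$, and let $\Lambda=\ln\frac1{1-\rho}$. Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform over instances. We call the noise *additive* if $\nabla\ell(z,\xi)-\nabla f_i(z)$ does not depend on $z$.

**Lemma 3.** *Let Assumption 1 hold and let $s_i^2=\mathbb E\|\nabla\tilde f_i(z_i^*,\mathcal D)\|^2$. Then*
$$\Phi_i(0)-f_i^*\le\frac{\alpha s_i^2}{2(1-\rho/b)},\qquad\inf_y\Phi_i(y)-f_i^*\ge(1-o(1))\,\frac{\rho\ln\kappa}{\Lambda}\cdot\frac{\alpha s_i^2}{4\kappa}.$$
*For additive noise, the factor $1-\rho/b$ can be omitted.*

For small stepsizes, and without convexity of the sample losses, Ding et al. (2019) bound the long-run mean squared distance to the minimizer from below by $\alpha s_i^2/(2L)$, to leading order. Strong convexity converts this into an excess loss of $\alpha s_i^2/(4\kappa)$. Lemma 3 gains a logarithm, and the next theorem shows that no more can be gained.

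**Theorem 2 (Sharp Gain).** *Fix $\rho$, $b$, $n\ge1$ and $d\ge2$. Let $\mathcal R(\kappa)$ be the supremum of*
$$\frac{\Phi(0)-f^*}{\min\Phi-f^*}$$
*over instances satisfying Assumption 1 with $L/\mu=\kappa$ and $\Phi(0)>f^*$. Then*
$$(1-o(1))\,\frac{2\Lambda}{\rho}\,\frac{\kappa}{\ln\kappa}\le\mathcal R(\kappa)\le\frac{1+o(1)}{1-\rho/b}\,\frac{2\Lambda}{\rho}\,\frac{\kappa}{\ln\kappa}.$$
*Over instances with additive noise, the supremum is $(1+o(1))\frac{2\Lambda}{\rho}\frac{\kappa}{\ln\kappa}$. The lower bound holds with the agents' minimizers at arbitrary prescribed positions.*

On ill-conditioned problems, one shared point can thus remove all but a vanishing fraction of the SGD noise floor, however long the agents fine-tune. In the extremal instance, the trajectory arrives through a narrow valley that suppresses the noise. It enters the flat region around the minimizer only $O(\ln\kappa)$ steps before the budget ends.

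## 5. A Closed-Form Example

Escape also occurs in the ridge regression model used to test PARS-Push, at every batch size. Agent $i$ observes $(x,\,x^\top\beta_i+\zeta)$ and uses the squared loss plus $\frac\mu2\|z\|^2$. We take $x\sim\mathcal N(0,I_d)$ and $\zeta$ an independent centered Gaussian. Let $\bar z=\frac1n\sum_iz_i^*$, which minimizes $\sum_if_i$. In this section,
$$\lambda=1-\alpha(2+\mu),\qquad\omega=4\alpha^2(d+1)/b,\qquad\gamma=\lambda^2+\omega .$$

**Proposition 2.** *In this model,*
$$z^{*(u)}=\Big(1+\frac{\omega\mu}{2\gamma}\sum_{r=0}^{u-1}(\lambda/\gamma)^r\Big)\bar z .$$

If $\bar z\ne0$, this diverges exponentially whenever $\gamma<\lambda$, that is, whenever
$$0<\alpha<\frac{2+\mu}{(2+\mu)^2+4(d+1)/b}.$$
For that paper's values $\mu=0.1$, $d=30$ and $b=20$, the threshold is about $0.198$. With exact inner gradients, by contrast, $z^{*(u)}=\bar z$ for every $u$.

The squared loss violates Assumption 1(i). In the divergent regime its gain over $\bar z$ is $O((\lambda^2/\gamma)^u)$, so here the solution escapes without a lasting advantage.

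## 6. Conclusions

With a fixed stepsize and batch size, a long inner loop does not make the MAML initialization irrelevant. The solution generically runs away from all tasks, and it can lower the excess loss by a factor of order $\kappa/\ln\kappa$, but no more. We have not determined whether escape is generic for small batches, or whether the factor $1-\rho/b$ is needed for non-additive noise.

## References

Anonymous. PARS-Push: Personalized, asynchronous and robust decentralized optimization. Manuscript, n.d.

Charles, Z. and Konečný, J. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

Collins, L., Mokhtari, A., and Shakkottai, S. How does the task landscape affect MAML performance? arXiv:2010.14672, 2020.

Diaconis, P. and Freedman, D. Iterated random functions. *SIAM Review*, 41(1), 1999.

Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3), 2020.

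Ding, Z., Chen, Y., Li, Q., and Zhu, X. Error lower bounds of constant step-size stochastic gradient descent. arXiv:1910.08212, 2019.

Fallah, A., Georgiev, K., Mokhtari, A., and Ozdaglar, A. On the convergence theory of debiased model-agnostic meta-reinforcement learning. *NeurIPS*, 2021.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

Finn, C., Rajeswaran, A., Kakade, S., and Levine, S. Online meta-learning. *ICML*, 2019.

Gao, K. and Sener, O. Modeling and optimization trade-off in meta-learning. arXiv:2010.12916, 2020.

Ji, K., Yang, J., and Liang, Y. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR*, 23(29), 2022.

Lu, Z. and Raz, O. Nonequilibrium thermodynamics of the Markovian Mpemba effect and its inverse. *PNAS*, 114(20), 2017.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

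Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8(4), 1990.

Xu, R., Chen, L., and Karbasi, A. Meta learning in the continuous time limit. arXiv:2006.10921, 2020.

## A. Proof of Lemma 1, Propositions 1 and 2, and Corollary 1

**Lemma 1.** Each $\Psi_i(\cdot,\mathcal D)$ is $q$-Lipschitz, and $\|\Psi_i(z,\mathcal D)-qz\|\le\alpha G=(1-q)R$. Let $W_k^u$ be the chain started from $q^{-u}y$ at time $-u$. By induction, $\|W_k^u-q^ky\|\le R$.

For $u'>u$, the two chains are within $R$ at time $-u$, so $\|W_k^{u'}-W_k^u\|\le Rq^{u+k}$. Hence $W_k=\lim_uW_k^u$ exists, solves the recursion, and satisfies (a) and (c). Two solutions at bounded distance coincide, by contraction from the remote past. Uniqueness and a shift of time give (b). ∎

**Proposition 1.** Since $\|\nabla f_i(z)\|\le G+\mu\|z\|$, the function $f_i$ is $7G$-Lipschitz on the ball of radius $6R$. Lemma 1 now gives (a).

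Both the finite and the limiting chain end within $R$ of $y$. For $y=0$, the excess loss of agent $i$ is at most $2G\cdot2R=4\mu R^2$. For $\|y\|>5R$, it exceeds $\frac\mu2(3R)^2$. So $\Phi$ and $F^{(u)}(q^{-u}\cdot)$ attain their minima, and only in the ball $\|y\|\le5R$.

By (a), the minima differ by at most $7GRq^u$, and $y_u=q^uz^{*(u)}$ satisfies $\Phi(y_u)\le\min\Phi+14GRq^u$. Therefore
$$7G\|y_u\|\ge\Phi(0)-\Phi(y_u)\ge\Delta-14GRq^u,$$
which completes (b).

For (c), the translated loss satisfies Assumption 1 with a larger $G$. By uniqueness, its trajectories are $W_k(y)+t_i$. ∎

**Corollary 1.** Let $y$ minimize $\Phi$, and put $D_k=W_k(y)-W_k(0)$ for $k\ge0$. Then $D_{k+1}=(qI-\alpha H_k)D_k$, where $H_k$ is the batch Hessian of $h$ averaged over the segment between the two iterates. This segment lies in the ball of radius $6R$. By compactness, the conditional mean of $H_k$ is at least $\eta I$ for some $\eta>0$.

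Since $0\preceq\alpha H_k\preceq qI$, we get $\mathbb E\|D_{k+1}\|^2\le q(q-\alpha\eta)\mathbb E\|D_k\|^2$. Thus $\Phi(q^ky)-\Phi(0)=o(q^k)$. Convexity would require $\Phi(q^ky)-\Phi(0)\le-q^k\Delta$, so it fails strictly at three fixed points. By Proposition 1(a), the failure persists for $F^{(u)}(q^{-u}\cdot)$ for all large $u$. ∎

**Proposition 2.** Let $e_r$ be the $r$-th iterate minus $z_i^*$, and let $Q$ be the batch average of $xx^\top-I$. Then $\mathbb EQ=0$ and $\mathbb EQ^2=\frac{d+1}bI$. Using $z_i^*-\beta_i=-\frac\mu2z_i^*$ and a bar for batch averages,
$$e_{r+1}=\lambda e_r-2\alpha Q\big(e_r-\tfrac\mu2z_i^*\big)+2\alpha\,\overline{\zeta x}.$$
Hence $\mathbb Ee_r=\lambda^re_0$ and
$$\mathbb E\|e_{r+1}\|^2=\gamma\,\mathbb E\|e_r\|^2-\omega\mu\lambda^r\langle e_0,z_i^*\rangle+\text{const}.$$
Up to a constant, $\frac2{2+\mu}F_i^{(u)}(z)$ therefore equals
$$\gamma^u\|z-z_i^*\|^2-\omega\mu\sum_{r<u}\gamma^{u-1-r}\lambda^r\langle z,z_i^*\rangle .$$
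Average over $i$ and minimize. ∎

## B. Proof of Lemma 2 and Theorem 1

**Lemma 2.** Stability holds because the minimizers, the Hessians there, a simple eigenpair, and the solutions of (3) vary continuously.

For density, let $\psi(z)=\sqrt{1+\|z\|^2}$, let $\Pi$ project onto $v^\perp$, and let $\eta$ be the random sign. For $i\ne1$, add $2\varepsilon\psi(z-z_i^*)$ to the loss. For agent $1$, write $e=z-z_1^*$ and add the convex function
$$\varepsilon\big[\psi(\Pi e)+(1+t\eta)\psi(e)+\eta\langle v,e\rangle\big],\qquad t\in[-1,1].$$
The minimizers do not move. The eigenvalue along $v$ becomes $a+\varepsilon$, and all others are at least $a+2\varepsilon$. In (3), the only datum depending on $t$ is $\partial_v\Gamma(z_1^*)$, which gains $2\varepsilon^2t\,vv^\top$. So $c$ is a nonconstant affine function of $t$, and it vanishes for at most one $t$. ∎

Before proving Theorem 1, we expand $\Phi_i$ in $1/b$. Constants $C$ and $O(\cdot)$ may depend on the instance and on $\alpha$, but not on $b$ or on time indices.

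Fix an agent and drop its index from $f$, $z^*$ and its gradient covariance $\Gamma$. Let $\bar\Psi(z)=z-\alpha\nabla f(z)$. Let $\bar W_k(y)$ be the corresponding noiseless trajectories from Lemma 1, and put $B_k=I-\alpha\nabla^2f(\bar W_k)$. Write $\nabla^3f[X]$ for the gradient of $z\mapsto\operatorname{tr}(\nabla^2f(z)X)$. Since $\|B_k\|\le q$, the recursions
$$\Sigma_{k+1}=B_k\Sigma_kB_k+\alpha^2\Gamma(\bar W_k),\qquad m_{k+1}=B_km_k-\tfrac\alpha2\nabla^3f(\bar W_k)[\Sigma_k]\tag{4}$$
have unique bounded solutions on $\mathbb Z$, with bounds independent of $y$. Set
$$V(y)=\langle\nabla f(\bar W_0),m_0\rangle+\tfrac12\operatorname{tr}\big(\nabla^2f(\bar W_0)\Sigma_0\big).$$

**Lemma 4.** *For $\|y\|\le5R$,*
$$\Phi_i(y)=f(\bar W_0(y))+\frac{V(y)}b+\frac{E_b(y)}{b^2},$$
*where $|E_b(y)|\le C$ and $\sup_b|E_b(y)-E_b(0)|\to0$ as $y\to0$.*

*Proof.* We use the telescoping method of weak-error analysis (Talay & Tubaro, 1990). Let $|g|_p$ be the largest supremum norm of the derivatives of $g$ of orders $1,\dots,p$. Let $\|g\|_{C^p}$ also include order $0$.

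For $p\le5$ we have $|\bar\Psi^j|_p\le Cq^j$. This follows by induction on $p$: in the chain rule for $\nabla^p\bar\Psi^{j+1}$, one term is at most $q\|\nabla^p\bar\Psi^j\|$. All others contain at least two lower derivatives of $\bar\Psi^j$ and are $O(q^{2j})$. Thus
$$|g\circ\bar\Psi^j|_p\le Cq^j|g|_p\qquad(p\le5).\tag{5}$$

Define
$$\mathcal K_bg(z)=b\big[\mathbb Eg(\Psi_i(z,\mathcal D))-g(\bar\Psi(z))\big],\qquad\mathcal K_\infty g(z)=\tfrac{\alpha^2}2\operatorname{tr}\big(\nabla^2g(\bar\Psi(z))\Gamma(z)\big).$$
The noise $\zeta(z)=\nabla\tilde f(z,\mathcal D)-\nabla f(z)$ and its first three derivatives are averages of $b$ bounded, independent, centered terms. They are bounded and have $L^4$ norm $O(b^{-1/2})$, uniformly in $z$. We claim
$$\|\mathcal K_bg\|_{C^p}\le C|g|_{p+2}\quad(p\le3),\qquad\|\mathcal K_bg-\mathcal K_\infty g\|_{C^1}\le C|g|_5/b.\tag{6}$$
For the first bound, differentiate Taylor's formula
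$$\mathcal K_bg=b\alpha^2\int_0^1(1-t)\,\mathbb E\nabla^2g(\bar\Psi-t\alpha\zeta)[\zeta,\zeta]\,dt .$$
Every resulting term keeps two noise factors. For the second bound, expand to third order. The third moment of $\zeta$ is $b^{-2}$ times a function bounded in $C^1$. The remainder and its derivative contain four noise factors, so they are $O(b^{-2})$. This proves (6).

Now telescope $\mathbb E(g\circ\bar\Psi^j)(W_{k-j})$ over $j$. Since $\|W_{k-j}-\bar W_{k-j}\|\le2R$, this sequence tends to $g(\bar W_k)$. Hence
$$\mathbb Eg(W_k)=g(\bar W_k)+\frac1b\sum_{j\ge0}\mathbb E\,\mathcal K_b(g\circ\bar\Psi^j)(W_{k-1-j}).\tag{7}$$

Choose a compactly supported $g\in C^6$ equal to $f$ on the ball of radius $7R$. Put $g_j=g\circ\bar\Psi^j$ and $g_{jl}=\mathcal K_b((\mathcal K_bg_j)\circ\bar\Psi^l)$. Apply (7) to $g$ and then to each $\mathcal K_bg_j$. This gives the stated expansion with first-order coefficient $\sum_j\mathcal K_\infty g_j(\bar W_{-1-j})$ and
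$$E_b=\sum_{j\ge0}b(\mathcal K_b-\mathcal K_\infty)g_j(\bar W_{-1-j})+\sum_{j,l\ge0}\mathbb Eg_{jl}(W_{-2-j-l}).$$
By (5) and (6), the functions in these sums have $C^1$ norms $O(q^j)$ and $O(q^{j+l})$. So $E_b$ is bounded, and Lemma 1(a) gives
$$|E_b(y)-E_b(0)|\le C\sum_{p\ge0}(p+1)\min\{q^p,\|y\|\}\longrightarrow0\qquad(y\to0).$$

It remains to identify the first-order coefficient. Let
$$J_k(\varphi)=\langle\nabla\varphi(\bar W_k),m_k\rangle+\tfrac12\operatorname{tr}\big(\nabla^2\varphi(\bar W_k)\Sigma_k\big).$$
The chain rule and (4) give $J_{k+1}(\varphi)=J_k(\varphi\circ\bar\Psi)+\mathcal K_\infty\varphi(\bar W_k)$. Iterating and using (5), the coefficient equals $J_0(g)=V(y)$. ∎

**Theorem 1.** At $y=0$, each agent has $\bar W_k=z^*$ and constant solutions $\Sigma,m$ of (4). They satisfy
$$\nabla^2f(z^*)m=-\tfrac12\nabla^3f(z^*)[\Sigma].\tag{8}$$
Along any other trajectory, put $e_j=\bar W_j-z^*$ and $X_j=\Sigma_j-\Sigma$. Then
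$$X_{j+1}=B_jX_jB_j+U(e_j),\tag{9}$$
where
$$U(e)=(I-\alpha\nabla^2f(z^*+e))\,\Sigma\,(I-\alpha\nabla^2f(z^*+e))+\alpha^2\Gamma(z^*+e)-\Sigma .$$
The function $U$ vanishes at $0$ and has bounded first and second derivatives. For agent $1$, equation (3) says that $\partial_vU(0)=\lambda S-BSB$.

*Choice of the point.* Let $\delta=-c/(ab)$, let $k$ be the largest integer with $\lambda^k\ge(\ln b)/b$, and let $\varepsilon=\delta\lambda^{-k}$. Then $|\varepsilon|=\Theta(1/\ln b)$.

For agent $1$, the continuous map $y\mapsto z_1^*+\varepsilon v+y-\bar W_0(y)$ sends the closed ball of radius $R$ about $z_1^*+\varepsilon v$ into itself. By Brouwer's theorem, it has a fixed point $y'$, and then $\bar W_0(y')=z_1^*+\varepsilon v$.

We evaluate $\Phi$ at $y_b=q^ky'$, which tends to $0$. For every agent, the quantities $\bar W_0,\Sigma_0,m_0$ for $y_b$ equal $\bar W_k,\Sigma_k,m_k$ for $y'$. We therefore follow the trajectories of $y'$ for $0\le j\le k$.

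*Bounds for all agents.* Let $\lambda_i=\|I-\alpha A_i\|$. Since $\|e_j\|\le Cq^j$,
$$\|B_j\|\le\lambda_i(1+Cq^j),\qquad\|e_{j+1}\|\le\lambda_i(1+Cq^j)\|e_j\|.$$
The product $\prod_j(1+Cq^j)$ is finite. Hence $\|e_j\|\le C\lambda_i^j\|e_0\|$ and $\|B_{j-1}\cdots B_l\|\le C\lambda_i^{j-l}$. Equation (9) then gives $\|X_j\|\le C\lambda_i^j$, and (4) gives $m_k-m\to0$.

For $i\ne1$, we have $\lambda_i<\lambda$ and so $\lambda_i^k=o(1/b)$. Thus $f(\bar W_k)-f_i^*=o(b^{-2})$ and $V(y_b)-V(0)=o(1/b)$. By Lemma 4, $\Phi_i(y_b)-\Phi_i(0)=o(b^{-2})$.

*The slowest agent.* Here $e_0=\varepsilon v$ and $e_{j+1}=Be_j+O(\varepsilon^2\lambda^{2j})$. Hence
$$e_j=\varepsilon\lambda^jv+O(\varepsilon^2\lambda^j).$$
By (9), $Y_j=X_j-\varepsilon\lambda^jS$ satisfies $Y_{j+1}=B_jY_jB_j+O(\varepsilon^2\lambda^j)$. So $Y_k=O(\lambda^{2k}+\varepsilon^2\lambda^k)=o(1/b)$.

We have shown that $e_k=\delta v+o(1/b)$ and $X_k=\delta S+o(1/b)$. Therefore
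$$V(y_b)-V(0)=\delta\Big[\langle A_1v,m\rangle+\tfrac12\operatorname{tr}(T\Sigma)+\tfrac12\operatorname{tr}(A_1S)\Big]+o(1/b).$$
The first two terms cancel by (8). Lemma 4 yields
$$\Phi_1(y_b)-\Phi_1(0)=\frac a2\delta^2+\frac{c\delta}b+o(b^{-2})=-\frac{c^2}{2ab^2}+o(b^{-2}).$$
Averaging over agents proves the lower bound on $\Delta$. Its two consequences follow from Proposition 1.

*The matching order.* Suppose $q^2<1-\alpha L$, and take any agent and any $\|y\|\le5R$. We have $\|e_{-j}\|\le(1-\alpha L)^{-j}\|e_0\|$, so (9) gives
$$\|X_0\|\le C\sum_{j\ge1}q^{2j}\|e_{-j}\|\le C\|e_0\|.$$
Thus $|V(y)-V(0)|\le C\|e_0\|$. By Lemma 4,
$$\Phi_i(y)-\Phi_i(0)\ge\frac\mu2\|e_0\|^2-\frac{C\|e_0\|}b-\frac C{b^2}\ge-\frac{C'}{b^2}.$$
Hence $\Delta=O(b^{-2})$. ∎

## C. Proof of Lemma 3 and Theorem 2

Dividing the losses by $L$ and multiplying the stepsize by $L$ leaves the iterates unchanged. So assume $L=1$, $\alpha=\rho$ and $\mu=1/\kappa$. We use the following inequality for convex $1$-smooth functions (Nesterov, 2004, Theorem 2.1.5):
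$$\varphi(z')\ge\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\tfrac12\|\nabla\varphi(z')-\nabla\varphi(z)\|^2.\tag{10}$$

**Lemma 3.** Fix an agent, drop its index, and normalize $z^*=0$ and $f(0)=0$.

*Stationary loss.* Let $W=W_0(0)$, let $\xi$ be a fresh sample, and put
$$g^2=\mathbb E\|\nabla f(W)\|^2,\qquad t^2=\mathbb E\|\nabla\ell(W,\xi)-\nabla\ell(0,\xi)-\nabla f(W)\|^2.$$
Applying (10) to $\ell(\cdot,\xi)$ with $z=W$ and $z'=0$ gives
$$2\mathbb E\langle\nabla f(W),W\rangle\ge2\mathbb Ef(W)+g^2+t^2.$$
Stationarity of $\mathbb E\|W\|^2$ and Minkowski's inequality give
$$2\mathbb E\langle\nabla f(W),W\rangle=\alpha\,\mathbb E\|\nabla\tilde f(W,\mathcal D)\|^2\le\alpha g^2+\alpha\big(s+t/\sqrt b\big)^2.$$
Combining these and maximizing over $t$,
$$2\mathbb Ef(W)\le\alpha\big(s+t/\sqrt b\big)^2-t^2\le\frac{\alpha s^2}{1-\alpha/b}.$$
For additive noise, $t=0$.

*Any initialization.* Fix $y$ and let $\ell_k=\mathbb Ef(W_k(y))$. By (10), $\|\nabla f\|\le\sqrt{2f}$, so $\sqrt{2f}$ is $1$-Lipschitz. Hence $f(z-\alpha\nabla f(z))\ge(1-\alpha)^2f(z)$. Jensen's inequality gives $\ell_{k+1}\ge e^{-2\Lambda}\ell_k$.

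Set
$$N=\Big\lfloor\frac{\ln\kappa-3\ln\ln\kappa}{2\Lambda}\Big\rfloor,\qquad\theta=\sqrt{2\kappa\ell_0}.$$
Strong convexity gives $\|W_0\|_{L^2}\le\theta$. Let $g_k=\nabla\tilde f(0,\mathcal D_k)$. For $-N\le k<0$, inequality (10) with $z=0$ and $z'=W_k$ gives
$$\|\nabla\tilde f(W_k,\mathcal D_k)-g_k\|_{L^2}\le\sqrt{2\ell_k}\le\theta\,(\ln\kappa)^{-3/2}.$$
These $g_k$ are centered, mutually independent, and independent of $W_{-N}$. Therefore
$$\alpha s\sqrt N\le\Big\|W_{-N}-\alpha\sum_{k=-N}^{-1}g_k\Big\|_{L^2}\le\theta+\alpha N\theta\,(\ln\kappa)^{-3/2}=(1+o(1))\,\theta .$$
Thus $\ell_0\ge(1-o(1))\alpha^2s^2N/(2\kappa)$, as claimed. ∎

**Theorem 2.** The upper bounds follow by averaging Lemma 3 over agents.

For the lower bound, it suffices to construct one agent in $\mathbb R^2$ with additive noise. Further coordinates can enter through the regularizer alone. Further agents can be arbitrary translates, by Proposition 1(c).

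*The instance.* Let
$$\varepsilon=(\ln\kappa)^{-1/3},\qquad\tau=\ln^2\kappa,\qquad r=\tau^7,$$
and let $M\ge13r+\kappa$ be chosen below. Take smooth, even, convex functions $\chi_1,\chi_2,\chi_3$ on $\mathbb R$ that vanish at $0$, have compactly supported second derivatives, and satisfy:

- $\chi_1''\le1$, with equality on $[-M,M]$;
- $\chi_2''\le1$, with $\chi_2''=0$ on $[0,r]$ and $\chi_2''=1$ on $[2r,M]$;
- $\chi_3''\le\frac12$, with support in $\{\tau\le|t|\le2\tau\}$, and $\chi_3'(2\tau)=\tau^{-2}$.

Writing points as $w=(x,v)\in\mathbb R^2$, define
$$f(w)=\frac\mu2\|w\|^2+(1-2\varepsilon)\chi_1(x)+\varepsilon\chi_2(\|w\|)+\chi_3(v),\qquad\ell(w,\xi)=f(w)+\xi v,$$
where $\xi$ is a uniform sign. The Hessian of $\chi_2(\|w\|)$ has eigenvalues $\chi_2''(\|w\|)$ and $\chi_2'(\|w\|)/\|w\|$, both in $[0,1]$. Hence Assumption 1 holds with $L=1$ for large $\kappa$. Moreover, $\min f=f(0)=0$, $s^2=1/b$, and
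$$\nabla^2f(w)\succeq\tfrac\varepsilon2I\qquad\text{for }4r\le\|w\|\le M.\tag{11}$$
A local step has the form
$$(x,v)\mapsto\big((1-\alpha c_1)x,\ (1-\alpha c_2)v-\alpha\bar\xi\big),\tag{12}$$
where $\bar\xi$ is the batch average of the signs. The coefficients $c_1,c_2\in[\mu,1]$ depend only on the current point, and $c_1\ge1-2\varepsilon$ when $|x|\le M$.

*Travel through the valley.* Take $y=(1,0)$. The noiseless trajectory is $\bar W_k=(\bar x_k,0)$, with $\bar x_k>0$ and $\bar x_{k+1}/\bar x_k\in[1-\alpha,q]$. The bounded sequence $D_k=W_k(y)-\bar W_k$ obeys $\|D_{k+1}\|\le q\|D_k\|+\alpha$, so $\|D_k\|\le\kappa$.

Suppose $12r\le\bar x_k\le M-\kappa$. The segment from $\bar W_k$ to $W_k$ lies in the ball of radius $M$. At least half of it lies outside the ball of radius $4r$, because reaching that ball takes length at least $8r$, which is its diameter. By (11), the Hessian averaged over the segment is at least $\frac\varepsilon4I$. Thus
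$$\|D_{k+1}\|\le(1-\alpha\varepsilon/4)\|D_k\|+\alpha .$$
Let $k_0$ be the first index with $\bar x_{k_0}<12r$. The number of immediately preceding indices to which this estimate applies tends to infinity with $M$. Fix $M$ so large that $\|D_{k_0}\|\le5/\varepsilon$ almost surely.

*The last steps.* For large $\kappa$, the first coordinate of $W_{k_0}$ has absolute value at most $13r$. Run
$$N=\left\lceil\frac{\ln(13r\sqrt\kappa)}{-\ln(1-\alpha(1-2\varepsilon))}\right\rceil=(1+o(1))\frac{\ln\kappa}{2\Lambda}$$
more steps. By (12), the endpoint $(x,v)$ satisfies
$$|x|\le\kappa^{-1/2},\qquad|v|\le5/\varepsilon+N\le\tau,\qquad\mathbb Ev^2\le25/\varepsilon^2+N\alpha^2s^2.$$
The terms $\chi_2$ and $\chi_3$ vanish there, so $f\le\frac12x^2+\frac\mu2v^2$. By Lemma 1(b),
$$\min\Phi\le\Phi(q^{k_0+N}y)\le(1+o(1))\,\frac{\alpha^2s^2\ln\kappa}{4\Lambda\kappa}.\tag{13}$$

*The stationary loss.* The stationary chain is bounded and has $x=0$. Let $v$ be its second coordinate, $\phi(v)=f(0,v)$, and $\tilde v=v-\alpha\phi'(v)$. We always have $|\tilde v|\le|v|$, and $|\tilde v|\le|v|-\alpha\tau^{-2}$ when $|v|\ge2\tau$.

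Stationarity of the fourth moment gives $\mathbb Ev^4\le\mathbb E\tilde v^4+6\mathbb Ev^2+1$. Since $\tilde v^4\le|v|^3|\tilde v|$,
$$\alpha\tau^{-2}\big(\mathbb E|v|^3-8\tau^3\big)\le6\big(\mathbb E|v|^3\big)^{2/3}+1.$$
Hence $\mathbb E|v|^3=O(\tau^6)$, uniformly in $M$. Treating the three terms of $\phi$ separately,
$$\mathbb E[v\phi'(v)-\phi(v)]\le\frac\mu2\mathbb Ev^2+\mathbb E\big[v^2\mathbf 1_{|v|>r}\big]+\frac2\tau=O\Big(\frac{\tau^4}\kappa+\frac{\tau^6}r+\frac1\tau\Big)=o(1).$$
Stationarity of the second moment gives $2\mathbb E[v\phi'(v)]=\alpha\mathbb E\phi'(v)^2+\alpha s^2\ge\alpha s^2$. Therefore
$$\Phi(0)=\mathbb E\phi(v)\ge(1-o(1))\,\frac{\alpha s^2}2 .$$
Dividing by (13) gives the ratio $(1-o(1))\frac{2\Lambda}{\rho}\frac{\kappa}{\ln\kappa}$. ∎
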